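# Which Objectives Prevent Disparity Amplification in Repeated Loss Minimization?

Claude

*Autonomous unpublished manuscript*

## Abstract

When poorly served users leave a service, retraining can lock in unequal treatment of groups that differ only in their current size. We determine which training objectives prevent this in the retention model of Hashimoto et al. (2018). We consider all continuous, monotone functions of the distribution of user risks. We call one *non-amplifying* if, on strictly convex problems, mirror-image groups receive equal risk at every fixed point.

We prove that an objective is non-amplifying for all retention functions below a given sensitivity exactly when it respects an explicit stochastic order. Every such objective therefore protects minorities, and Rawls' maximin is the only one that works for all retention functions.

Without demographics, user risks are not observed. Among continuous, monotone functions of the loss distribution of a single query, only the maximum loss is non-amplifying for all convex retention functions. In particular, chi-square distributionally robust optimization fails at every radius. Two independent queries per user suffice: for convex risks and convex retention, minimizing the product of their losses converges in value from every initial population. For sharper retention and zero-one loss, we find the exact number of queries required.

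## 1 Introduction

Consider an autocomplete keyboard used by speakers of two dialects. The dialects are equally easy to model, and their speakers sign up at the same rate. If one happens to be more common in the training data, the model favors it. Speakers of the other dialect then leave faster, and the next model favors the first dialect even more.

Hashimoto et al. (2018) named this phenomenon *disparity amplification* and showed that empirical risk minimization (ERM) is prone to it. Their remedy was distributionally robust optimization (DRO), motivated by Rawls' argument that serving the worst-off group makes a society stable (Rawls, 2001). They proved that DRO keeps each group's share above a threshold, provided the robust risk stays small.

Their work leaves three questions open. Does DRO remove the unfair fixed points? Is a Rawlsian objective needed, or would a milder one do, as Harsanyi (1975) argued? And what must a learner observe to implement a suitable objective without demographics? We answer these questions for continuous, monotone objectives.

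**A characterization (Section 3).** We require only that two mirror-image groups never be treated differently at a fixed point. Imposed for all retention functions below a sensitivity bound, this requirement is equivalent to monotonicity in one stochastic order (Theorem 1). The objective need not be smooth, convex or additive, and we assume no equity axiom. It follows that preventing amplification forces a worst-group guarantee. If the sensitivity is unrestricted, it forces maximin (Corollary 3).

**Objectives without demographics (Section 4).** An objective that sees the loss distribution of one query is non-amplifying for all convex retention functions only if it is the maximum loss (Theorem 4). With two independent queries per user, the expected product of the two losses is non-amplifying for this class. We prove global convergence for it on convex problems, also with sampling noise (Theorem 5 and Corollary 6). If the logarithm of the churn rate has slope up to $\kappa$, about $\kappa/2$ queries per user are necessary and sufficient under zero-one loss. The exact threshold is a zero of a Laguerre polynomial (Theorem 7).

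### 1.1 Fairness and Stability in Machine Learning

Several works study particular retraining rules under feedback. Zhang et al. (2019) show that common fairness constraints can worsen group retention. Dean et al. (2024) analyze participation dynamics with a potential function. Work on performative prediction proves convergence when the distribution reacts weakly relative to the curvature of the loss (Perdomo et al., 2020; Brown et al., 2022).

The closest work is that of Jin et al. (2024). They give an example in which repeated DRO oscillates, and they propose penalties on squared group risks and on squared individual losses. Our results concern all objectives at once, and our convergence theorem needs no strong convexity. They also separate the two kinds of squaring: the mean squared risk is non-amplifying for convex retention, while the mean squared loss is not.

Powers and exponentials of group risks are established objectives when groups are known (Li et al., 2020; 2021). Estimating a power of a mean by a product of independent draws is classical (Hoeffding, 1948). Duchi et al. (2020) use replicate observations to separate risk from noise. Hu et al. (2018) and Zhai et al. (2021) document static weaknesses of DRO under zero-one loss and outliers.

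The order in Theorem 1 is stochastic dominance with respect to a function (Meyer, 1977). Welfare economics usually obtains such orders from transfer principles adopted on ethical grounds (Atkinson, 1970; Shorrocks, 1983; Fleurbaey and Michel, 2001). Classical characterizations of maximin likewise assume an equity or convexity axiom (Hammond, 1976; Milnor, 1954). Here the transfer principle is derived from the retention dynamics.

## 2 Problem setup

**Retention dynamics.** Users belong to $K$ latent groups. A user in group $k$ makes queries $Z\sim P_k$ and has risk $R_k(\theta)=\mathbb E_{P_k}[\ell(\theta;Z)]\in(0,1)$. A problem is *convex* if $\Theta\subset\mathbb R^d$ is compact and convex and every $R_k$ is continuous and convex. We write $R^*=\inf_\theta\max_kR_k(\theta)$.

A *retention function* $\nu:(0,1)\to(0,1)$ is continuously differentiable and strictly decreasing. Its *churn rate* is $c=1-\nu$. As in Hashimoto et al. (2018), the expected group sizes evolve by

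$$\lambda_k^{(t+1)}=\lambda_k^{(t)}\,\nu\big(R_k(\theta^{(t)})\big)+b_k, \tag{1}$$

where $b_k>0$ is the arrival rate. The current shares are $\alpha_k=\lambda_k/\sum_j\lambda_j$, and the arrival shares are $\beta_k=b_k/\sum_jb_j$.

**Objectives.** An objective that ignores group identities depends only on how many users receive each level of risk.

**Definition 1.** An *objective* is a real function $W$ on finitely supported distributions on $(0,1)$ with the following property. For each positive probability vector $\alpha$, the map $r\mapsto W(\sum_k\alpha_k\delta_{r_k})$ is continuous, and it increases strictly when all coordinates increase strictly.

Examples include the mean, the maximum, quantiles, conditional value at risk (CVaR) and the chi-square robust risk. In each round the learner minimizes $W(\sum_k\alpha_k\delta_{R_k(\theta)})$ over $\theta$. A *fixed point* is a pair $(\lambda,\theta)$ such that $\theta$ is a minimizer at $\lambda$ and $\lambda_k=b_k/c(R_k(\theta))$ for all $k$.

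**Sensitivity.** The learner does not know $\nu$, but may know a bound on its sensitivity $c'/c$. We express the bound through a *gauge*, a function $\varphi\in C^2[0,1]$ with $\varphi',\varphi''>0$ on $(0,1]$. Let

$$\mathcal N(\varphi)=\{\nu:\ c'/c\le\varphi''/\varphi'\}=\{\nu:\ \varphi'/c\text{ is nondecreasing}\}.$$

The gauge $e^{\kappa x}$ gives the bound $c'/c\le\kappa$. The class $\mathcal N(x^2)$ contains every convex retention function, because $c(x)/x$ is nonincreasing when $c$ is positive and concave. This includes both functions used by Hashimoto et al., $1-x$ and $e^{-x}$.

**Amplification.** The clearest case of amplification is a lasting gap between two groups that differ in nothing but size.

**Definition 2.** A *twin problem* is a convex problem with $\Theta=[-1,1]$, strictly convex risks, $b_1=b_2$, $R_2(\theta)=R_1(-\theta)$, and $R_k$ even for $k\ge3$. A fixed point is *unfair* if $R_1(\theta)\ne R_2(\theta)$. An objective is *non-amplifying* for a class of retention functions if no twin problem has an unfair fixed point under any member of the class.

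The mirror image of an unfair fixed point is a second fixed point. Hence any objective that guarantees a unique fixed point on strictly convex problems is non-amplifying.

## 3 Disparity amplification

### 3.1 Motivating example

Take two groups with equal arrival rates, $\nu(x)=1-x$ and $\theta\in[-1,1]$. Their losses are

$$\rho\left(\tfrac32\mp\theta+\tfrac18\theta^2\right)+\tfrac12B,\qquad B\sim\mathrm{Bernoulli}(\rho),$$

where $\rho$ is small and $B$ marks a rare hard query. The losses are bounded and strongly convex, and $R_{1,2}(\theta)=\rho(2\mp\theta+\theta^2/8)$.

The average risk has derivative $\rho(\alpha_2-\alpha_1+\theta/4)$. This is at most $-\rho/12$ when $\alpha_1-\alpha_2\ge1/3$, so ERM then chooses $\theta=1$.

DRO does the same. Fix any chi-square radius $r$. For small $\rho$, the density $1+\sqrt{r/\operatorname{Var}\ell}\,(\ell-\mathbb E\ell)$ is nonnegative. By Cauchy–Schwarz, the robust risk is then $\mathbb E\ell+\sqrt{r\operatorname{Var}\ell}$. Since

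$$\operatorname{Var}\ell=\tfrac14\rho(1-\rho)+4\alpha_1\alpha_2\rho^2\theta^2,$$

the second term of the robust risk has derivative $O(\sqrt r\rho^{3/2})$. For small $\rho$ this cannot change the choice.

At $\theta=1$ the risks are $(\frac98\rho,\frac{25}8\rho)$ and the stationary shares are $(\frac{25}{34},\frac9{34})$. This is an attracting unfair fixed point of both methods, even though the minority keeps more than a quarter of the population. The model $\theta=0$ gives both groups risk $2\rho$. Among arriving users, it is better both on average and in the worst case.

### 3.2 Conditions for preventing amplification

For a distribution $\mu$ and $q\in(0,1]$, let $T_q(\mu)$ be the integral of its quantile function over $[1-q,1]$. Thus $T_q(\mu)/q$ is the average over the worst-off $q$-fraction.

Write $\mu'\preceq_\varphi\mu$ if the images of $\mu'$ and $\mu$ under $\varphi$ are ordered in this direction by every $T_q$. This is the increasing convex order on the scale $\varphi$. For $X'\sim\mu'$ and $X\sim\mu$, it has two standard equivalent forms (Strassen, 1965; Shaked and Shanthikumar, 2007, Section 4.A):

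- $\mathbb E\,g(\varphi(X'))\le\mathbb E\,g(\varphi(X))$ for every nondecreasing convex $g$.
- Some coupling satisfies $\varphi(X')\le\mathbb E[\varphi(X)\mid X']$.

Call a model $\theta$ *dominated* if some $\theta'$ satisfies

$$T_q\Big(\sum_k\beta_k\delta_{R_k(\theta')}\Big)<T_q\Big(\sum_k\beta_k\delta_{R_k(\theta)}\Big)\qquad\text{for all }q\in(0,1].$$

Judged on arriving users, a dominated model is rejected by utilitarians ($q=1$) and Rawlsians ($q\to0$) alike.

**Theorem 1.** *For every objective $W$ and gauge $\varphi$, the following are equivalent.*

*(a) $W$ is non-amplifying for $\mathcal N(\varphi)$.*

*(b) $W(\mu')\le W(\mu)$ whenever $\mu'\preceq_\varphi\mu$.*

*(c) In every convex problem and for every $\nu\in\mathcal N(\varphi)$, no fixed point has a dominated model.*

The proof is in Sections A.1 and A.2. Condition (a) concerns only symmetric problems in one dimension, while (c) covers all dimensions, groups and arrival rates.

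The order appears for the following reason. At a fixed point, a group with risk $x$ is counted in proportion to its lifetime $1/c(x)$. To cancel this effect, the objective's marginal weight on a user must grow at least as fast as $c(x)$. For the most sensitive retention function in the class, $c$ is proportional to $\varphi'$.

The mean and CVaR violate (b) for every gauge. Indeed, merging two atoms inside the upper tail at their $\varphi$-mean strictly raises the tail average. The next result shows that a violation does not depend on starting exactly at a fixed point.

**Proposition 2.** *Suppose that $W$ violates (b) and is jointly continuous in the positive shares and the risks. Then there are a twin problem, a $\nu\in\mathcal N(\varphi)$ and a nonempty open set of populations that the dynamics never leave, on which $R_2-R_1$ is bounded below by a positive constant. Here ties between $\theta$ and $-\theta$ are broken in favor of the larger twin.*

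See Section A.3 for the proof.

### 3.3 Stability implies fairness

**Corollary 3.**

*(i) Suppose $W$ is non-amplifying for $\mathcal N(\varphi)$. Then for any model class, convex or not, and any shares $\alpha$, every minimizer $\theta$ of $W$ satisfies*

$$\sum_k\alpha_k\varphi(R_k(\theta))\le\varphi(R^*).$$

*In particular, $R_k(\theta)\le R^*+\kappa^{-1}\log(1/\alpha_k)$ for $\varphi=e^{\kappa x}$, and $R_k(\theta)\le R^*/\sqrt{\alpha_k}$ for $\varphi=x^2$.*

*(ii) An objective is non-amplifying for all retention functions if and only if it is a strictly increasing function of the maximum risk.*

*Proof.* Let $\mu$ have $\varphi$-mean $m_\varphi=\varphi^{-1}(\int\varphi\,d\mu)$ and maximum $M$. Jensen's inequality gives $\delta_{m_\varphi}\preceq_\varphi\mu$. By Theorem 1 and monotonicity,

$$W(\delta_{m_\varphi})\le W(\mu)\le W(\delta_M). \tag{2}$$

Apply the left inequality to $\theta$ and the right inequality to an arbitrary competitor. Since $x\mapsto W(\delta_x)$ is strictly increasing, (i) follows.

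For (ii), take $\varphi=e^{\kappa x}$ in (2) and let $\kappa\to\infty$. Then $m_\varphi\to M$, so $W(\mu)=W(\delta_M)$. Conversely, the maximum risk in a twin problem is even and strictly convex, so its only minimizer is $0$. ∎

In this model, Rawls' stability argument thus has a converse. Harsanyi's alternative, an average of convexly transformed risks, works when its curvature matches the sensitivity of the users.

## 4 Objectives without demographics

Section 3 allowed the objective to use the distribution of *risks*. A learner without group labels observes *losses*, which also vary within groups. We now ask how many queries per user it needs.

### 4.1 One query per user

A *one-query objective* applies a function $W$ as in Definition 1 to the distribution of $\ell(\theta;Z)$, where $Z\sim\sum_k\alpha_kP_k$. The population versions of ERM, DRO and tilted ERM all have this form.

For these objectives, a twin problem must be symmetric at the level of losses. Each group has finitely many query types, each with a continuous, strictly convex loss taking values in $(0,1)$. The losses of group 2 are the reflections of those of group 1, with the same probabilities. All other losses are even.

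**Theorem 4.** *A one-query objective is non-amplifying for all convex retention functions if and only if it is a strictly increasing function of the maximum loss. The retention functions $1-x^s$, $0<s\le1$, already force this.*

The proof is in Section A.4. It uses easy queries to create a gap in retention at almost no cost to the objective. The objective must then withstand arbitrarily large effective sensitivity on the remaining queries.

The maximum loss is determined by the single worst query type, however rare. So no one-query objective is both non-amplifying for convex retention and insensitive to rare outliers.

### 4.2 Two queries per user

Suppose each user supplies $m\ge2$ independent queries from that user's group distribution. The *product loss* satisfies

$$\mathbb E\big[\ell(\theta;Z_1)\cdots\ell(\theta;Z_m)\big]=\sum_k\alpha_kR_k(\theta)^m. \tag{3}$$

It needs no group labels, no value of $K$ and no lower bound on group sizes. By Theorem 1, it is non-amplifying for all convex retention functions.

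For additive objectives such as (3), we can control the entire trajectory. Let $\psi\in C^2(0,1)$ with $\psi'>0$. Let $G$ be an antiderivative of $\psi'/c$, and define

$$J(\theta)=\sum_k\beta_k\,G(R_k(\theta)).$$

**Theorem 5.** *Consider a convex problem whose risks lie in a compact interval $I\subset(0,1)$, and suppose $\psi'/c$ is nondecreasing. In each round, let $\theta^{(t)}$ minimize $\sum_k\alpha_k^{(t)}\psi(R_k(\theta))$ up to an error whose expectation is at most $\varepsilon$. Then for all $t\ge0$,*

$$\mathbb E\,J(\theta^{(t)})-\min_\Theta J\le C\Big(\frac1{t+1}+\sqrt\varepsilon\Big).$$

*The constant $C$ depends only on $\psi$, $\nu$, $I$ and $\max_k\lambda_k^{(0)}/b_k$. If $\varepsilon=0$ and the risks are strictly convex, there is a unique fixed point, and the dynamics converge to it from every initial population.*

The function $J$ is weighted by the arrival shares. The limit therefore does not depend on which group was larger at the start.

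**Corollary 6.** *Consider a convex problem with a convex retention function and $\lambda^{(0)}=b$. Let the loss take values in $[0,1]$ and be convex and $L$-Lipschitz in $\theta$. In each round, draw $\mathrm{Poisson}(\sum_k\lambda_k^{(t)})$ users and run one pass of averaged projected stochastic gradient descent on (3). With $n=\sum_kb_k$, for all $t$,*

$$\mathbb E\sum_k\beta_kR_k(\theta^{(t)})^{m-1}\le (R^*)^{m-1}+C\Big(\frac1{t+1}+n^{-1/4}\Big).$$

*Here $C$ depends only on $m$, $\nu$, $I$ and $L\operatorname{diam}\Theta$. Under exact minimization, $\limsup_tR_k(\theta^{(t)})\le\beta_k^{-1/(m-1)}R^*$ for every $k$.*

Both results are proved in Section A.5.

**Returning to the example.** With $m=2$ and $\nu(x)=1-x$, we have $G'=2$. In Section 3.1, the product loss therefore converges to the minimizer of $R_1+R_2$, which is the fair model $\theta=0$. It does so even from the population at which ERM and DRO are stuck.

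### 4.3 How many queries are needed?

Under zero-one loss, a random user produces a given pattern of $i$ errors in $m$ queries with probability $\int x^i(1-x)^{m-i}d\mu$, where $\mu$ is the distribution of risks. Any function of the joint law of these losses thus depends only on the first $m$ moments of $\mu$. We say that such an objective has *order $m$*.

Conversely, let $\psi(x)=\sum_{i\le m}a_ix^i$. For any loss, $\int\psi\,d\mu$ is the mean of $\sum_ia_i\,\ell(\theta;Z_1)\cdots\ell(\theta;Z_i)$.

Write $m=2j+e$ with $e\in\{0,1\}$. Let $\xi_m$ be the largest zero of the Laguerre polynomial $L_j^{(e)}$, with $\xi_1=0$.

**Theorem 7.** *An objective of order $m$ that is non-amplifying for $\mathcal N(\varphi)$ exists if and only if some nonconstant polynomial $\psi$ of degree at most $m$ has $\psi'/\varphi'$ nonnegative and nondecreasing on $(0,1)$. In that case $\int\psi\,d\mu$ is such an objective. For $\varphi=e^{\kappa x}$, the condition holds if and only if $\kappa\le\xi_m$.*

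The proof is in Section A.6. The first thresholds are $\xi_2=1$, $\xi_3=2$ and $\xi_4=2+\sqrt2$, and $\xi_m/m\to2$ (Szegő, 1975). The polynomial $\psi$ meets the hypotheses of Theorem 5. So whenever an order-$m$ objective can rule out unfair fixed points, some order-$m$ objective also converges globally.

## 5 Discussion

In the retention model, protecting minorities is a necessary condition for an objective to prevent amplification. The amount of protection required is set by how sharply users react to loss. The results also identify a useful substitute for demographics: knowing that two queries came from the same user.

Hashimoto et al. asked whether fairness to latent groups can coexist with noise and outliers. The value of (3) is unaffected by noise within groups. For losses in $[0,1]$, replacing an $\eta$-fraction of users by outliers changes it by at most $\eta$, so Theorem 5 applies with $\varepsilon=2\eta$. On the other hand, Corollary 3 protects any group, including one created by an adversary. Withstanding greater sensitivity therefore gives small groups of outliers more influence.

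Our results have limits. The necessity statements concern exact minimization of a fixed, unregularized objective on the current population. They do not cover rules that use features in other ways or remember past rounds. We prove convergence only for additive objectives on convex problems. The positive results also assume that a user's queries are independent given the group. Dependent queries and nonconvex models remain open.

## A Appendix

All measures below are nonnegative and finitely supported in $(0,1)$, and $|\pi|$ denotes the mass of $\pi$. For measures of equal mass, write $\pi\Rightarrow\pi'$ if

$$W(\omega+p\pi')\le W(\omega+p\pi)$$

for every $p>0$ and every measure $\omega$ such that $\omega+p\pi$ has mass one. This relation is transitive, and it is preserved by sums and positive scalings.

By continuity, $W$ is nondecreasing in each risk. Splitting atoms then shows that $\pi\Rightarrow\pi'$ whenever $\pi'$ is obtained by moving mass downward. We call this *lowering*.

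For $0<s\le1$, let $\nu_s=1-(\varphi'/\varphi'(1))^s$. Then $\nu_s\in\mathcal N(\varphi)$. For $\varphi=x^2$ we have $\nu_s=1-x^s$, which is convex.

### A.1 Two lemmas

**Lemma 8 (Transfer).** *Let $a>a'>0$, and let $\omega$ have mass $1-a-a'$. Let $X\le Y$ be random variables with finitely many values in $(0,1)$. Put*

$$X_t=X+t(Y-X),\qquad Y_t=Y-t(Y-X),\qquad \mu_t=\omega+a\operatorname{law}(X_t)+a'\operatorname{law}(Y_t).$$

*Assume that $W$ is non-amplifying for $\{\nu_s\}$, either as a one-query objective or, if $X$ and $Y$ are constant, in the sense of Definition 2. Then some $t\in[0,\frac12]$ satisfies*

$$W(\mu_t)\le W(\mu_0)\qquad\text{and}\qquad\frac{\varphi'(\mathbb EY_t)}{\varphi'(\mathbb EX_t)}\le\frac a{a'}.$$

*Proof.* Fix a small $\epsilon>0$. Give groups 1 and 2 the shares $a$ and $a'$ and the losses

$$X_{(1-\theta)/2}+\epsilon(\theta^2-1)\qquad\text{and}\qquad Y_{(1-\theta)/2}+\epsilon(\theta^2-1).$$

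Each atom $u$ of $\omega$ becomes a further group, with its mass as its share and with loss $u+\epsilon(\theta^2-1)$. These losses are strictly convex and have the symmetry of a twin problem. At $\theta=1$ their distribution is $\mu_0$.

For $\theta>0$, the distribution at $\theta$ is obtained from the one at $-\theta$ by lowering mass $a-a'$. Hence the objective has a minimizer $\theta_\epsilon\ge0$. Let $r_k=R_k(\theta_\epsilon)$.

Suppose that $\varphi'(r_2)/\varphi'(r_1)\ge a/a'$. Then $r_2>r_1$, and for some $s\in(0,1]$ the churn rate $c=1-\nu_s$ satisfies $c(r_2)/c(r_1)=a/a'$. Set $b_k=\alpha_kc(r_k)$. Then $b_1=b_2$, and $(\alpha,\theta_\epsilon)$ is an unfair fixed point of a twin problem. This is a contradiction.

Thus $\varphi'(r_2)/\varphi'(r_1)<a/a'$, and the objective at $\theta_\epsilon$ is at most $W(\mu_0)$. Let $\epsilon\to0$ along a sequence on which $\theta_\epsilon$ converges, and write the limit as $1-2t$. Continuity gives both claims. ∎

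The lemma does not let us choose the size of a transfer. We therefore combine many transfers in a way that tolerates overshooting.

**Lemma 9 (Merging).** *Suppose the conclusion of Lemma 8 holds whenever $X$ and $Y$ are constant. Then $\pi\Rightarrow|\pi|\delta_z$ for every nonzero $\pi$, where $\varphi(z)=|\pi|^{-1}\int\varphi\,d\pi$.*

*Proof.* Scale $\pi$ and fix $\omega$ so that $\omega+\pi$ has mass one. Fix $0<\eta<1/6$ and let $\Phi=\max\varphi''$. We modify $\pi$ in phases, never increasing $W(\omega+\pi)$.

At the start of a phase, let the support span $[u,u+D]$, and set $h=2\eta D$. Call $[u,u+\eta D]$ the lower zone and $[u+D-\eta D,u+D]$ the upper zone.

While both zones contain mass, choose atoms $x$ and $y$ in the lower and upper zone. Then $x+h<y-h$. Take from them the largest available masses $a,a'$ such that

$$\frac a{a'}=\frac{\varphi'(y-h)}{\varphi'(x+h)}>1.$$

Apply Lemma 8, with all other mass as background. It moves the two pieces to $x+v$ and $y-v$, where $x+v\le y-v$ and $\varphi'(y-v)/\varphi'(x+v)\le a/a'$. This ratio is strictly decreasing in $v$, so $v\ge h$. Both pieces therefore land outside the zones.

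Each move exhausts an atom in one of the zones and adds no atom to either. The phase thus ends after finitely many moves, with diameter at most $(1-\eta)D$.

The function $f(v)=a\varphi(x+v)+a'\varphi(y-v)$ is convex and has $f'(h)=0$. Hence

$$f(v)\ge f(h)\ge f(0)-\tfrac12(a+a')\Phi h^2.$$

No mass moves twice in a phase, so the phase reduces $|\pi|^{-1}\int\varphi\,d\pi$ by at most $2\Phi\eta^2D^2$. Over all phases, the reduction is at most

$$2\Phi\eta^2\sum_{i\ge0}(1-\eta)^{2i}\le2\Phi\eta.$$

Stop when the diameter is at most $\eta$. For small $\eta$, all mass then lies at or above $z_\eta=\varphi^{-1}(\varphi(z)-2\Phi\eta)-\eta$. Lower it to $z_\eta$. Letting $\eta\to0$ proves the claim by continuity. ∎

### A.2 Proof of Theorem 1

**(a) implies (b).** Let $\mu'\preceq_\varphi\mu$, and take a coupling with $\varphi(X')\le\mathbb E[\varphi(X)\mid X']$. Split $\mu=\sum_i\pi_i$ according to the value $x_i'$ of $X'$. By Lemmas 8 and 9, each $\pi_i$ can be merged at its $\varphi$-mean, which is at least $x_i'$. Lowering the merged atom to $x_i'$ and summing over $i$ gives $\mu\Rightarrow\mu'$.

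**(b) implies (c).** Let a fixed point have model $\theta$ and risk vector $r$, so that $\alpha_k\propto\beta_k/c(r_k)$. Suppose it is dominated by a model $\theta'$ with risk vector $r'$.

Call $S\subseteq[K]$ a *top set* of $r$ if $r_k\ge r_j$ for all $k\in S$ and $j\notin S$. For a nonempty top set, domination at level $q=\sum_{k\in S}\beta_k$ gives

$$\sum_{k\in S}\beta_k(r_k'-r_k)<0. \tag{4}$$

The function $g=\varphi'/c$ is positive and nondecreasing. So $S_\tau=\{k\in S:g(r_k)>\tau\}$ is again a top set, and it is nonempty for small $\tau$. Applying (4) to $S_\tau$ and integrating over $\tau>0$ gives $\sum_{k\in S}\beta_kg(r_k)(r_k'-r_k)<0$. Equivalently,

$$\sum_{k\in S}\alpha_k\varphi'(r_k)(r_k'-r_k)<0. \tag{5}$$

Let $r^t=r+t(r'-r)$. For small $t>0$, every top set of $r^t$ is a top set of $r$. By (5), we can choose a small $t>0$ and then a small $\zeta>0$ such that every top set $S$ of $r^t$ satisfies

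$$\sum_{k\in S}\alpha_k\varphi(r_k^t+\zeta)\le\sum_{k\in S}\alpha_k\varphi(r_k). \tag{6}$$

Consider the two curves $q\mapsto T_q$ for the values $\varphi(r^t_k+\zeta)$ and $\varphi(r_k)$, both weighted by $\alpha$. The first is piecewise linear, with breakpoints at the masses of top sets of $r^t$. By (6), it lies below the second at these points. The second is concave, so the inequality holds for all $q$. Therefore

$$W\Big(\sum_k\alpha_k\delta_{r_k^t}\Big)<W\Big(\sum_k\alpha_k\delta_{r_k^t+\zeta}\Big)\le W\Big(\sum_k\alpha_k\delta_{r_k}\Big).$$

By convexity, the model $(1-t)\theta+t\theta'$ has risks at most $r^t$. This contradicts the optimality of $\theta$.

**(c) implies (a).** An unfair fixed point of a twin problem has $\theta\ne0$. Strict convexity gives $R_k(0)<\frac12(R_k(\theta)+R_k(-\theta))$ for every $k$. Under the arrival shares, $T_q$ is a convex function of the risk vector, and it takes equal values at $\theta$ and $-\theta$. Hence $0$ dominates $\theta$. ∎

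### A.3 Proof of Proposition 2

We derived (b) from the conclusion of Lemma 8 for constants. So that conclusion fails for some $a,a',\omega$ and constants $X,Y$. Consider the problem built in its proof, with shares $\alpha$. For small $\epsilon$, every nonnegative minimizer satisfies $\varphi'(R_2)/\varphi'(R_1)>a/a'$, since otherwise the limiting argument would yield the conclusion.

Let $\theta_0>0$ be the smallest nonnegative minimizer, and put $r_k=R_k(\theta_0)$. Restrict the models to $[-\theta_0,\theta_0]$, which can be rescaled to $[-1,1]$. Now $\theta_0$ is the only nonnegative minimizer at $\alpha$.

We have $\int_{r_1}^{r_2}\varphi''/\varphi'>\log(a/a')$. Choose $0<\zeta<(r_2-r_1)/3$ and a continuous cutoff $\chi$ with values in $[0,1]$ that vanishes within $\zeta$ of every $r_k$, such that

$$\int_{r_1}^{r_2}\chi\,\varphi''/\varphi'>\log(a/a').$$

For each small $\tau>0$, choose $s\in(0,1-\tau)$ so that $\sigma=(\tau+s\chi)\varphi''/\varphi'$ has integral $\log(a/a')$ over $[r_1,r_2]$. Set $c(x)=\exp(-\int_x^1\sigma)$ and $b_k=\alpha_kc(r_k)$. Then $1-c\in\mathcal N(\varphi)$ and $b_1=b_2$.

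Let $U=\{\lambda:|\lambda_k/\alpha_k-1|<u\text{ for all }k\}$. By joint continuity and compactness, we can fix $u$ so small that, on $U$, group 1 is the larger twin and every nonnegative minimizer has $|R_k-r_k|<\min(\zeta,r_k/2)$. This choice does not depend on $\tau$. For small $\tau$, such a minimizer satisfies $|c(r_k)/c(R_k)-1|<u$.

By (1), the next value of $\lambda_k/\alpha_k$ is a convex combination of its current value and $c(r_k)/c(R_k)$. Hence $U$ is invariant, and $R_2-R_1>\zeta$ on it. ∎

### A.4 Proof of Theorem 4

In a twin problem the maximum loss is even and strictly convex, so its only minimizer is $0$. This proves sufficiency.

For necessity, take $\varphi=x^2$. Lemma 9 lets us merge any measure at its quadratic mean. By lowering, we can also merge it at its ordinary mean.

Fix $M\in(0,1)$ and work with measures on $(0,M]$. Write $\pi\leadsto\pi'$ if for every $e>0$ there is a $v\in(0,M]$ such that

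$$\pi+e\delta_M\Rightarrow\pi'+e\delta_v.$$

Thus we may spend an arbitrarily small amount of mass at $M$. The relation $\leadsto$ contains $\Rightarrow$ and is preserved by scaling. Splitting $e$ in two and lowering shows that it is transitive and preserved by sums. It has two more properties.

- **Negligible mass.** If $\pi+\sigma_i\leadsto\pi'+\sigma_i'$ with $|\sigma_i|=|\sigma_i'|\to0$, then $\pi\leadsto\pi'$. Given $e$, choose $|\sigma_i|<e$ and create $\sigma_i$ by lowering part of $e\delta_M$. Apply the assumed relation using the rest. Then lower all leftover mass to a common point.
- **Cancellation.** If $\pi+\sigma\leadsto\pi'+\sigma$, then $\pi\leadsto\pi'$. Repeating the relation gives $i\pi+\sigma\leadsto i\pi'+\sigma$. Divide by $i$ and use the previous property.

**Step 1: a biased merge.** Let $x<y\le M$ and $\Delta=y-x$. Take $v>0$ with $200v^2\le M^2$, and put $N=1/v$.

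Apply Lemma 8 with $a=2a'$. Let $(X,Y)$ equal $(v,10v)$ with probability $N/(N+1)$ and $(x,y)$ otherwise. Then

$$(N+1)\,\mathbb EX_t\le2+9t,\qquad (N+1)\,\mathbb EY_t\ge10-9t.$$

The lemma gives $\mathbb EY_t\le2\,\mathbb EX_t$, and so $t\ge2/9>1/5$.

After the transfer, the pieces that started at $v$ and $10v$ can be lowered to $v$. The pieces that started at $x$ and $y$ have mean $x+(1+t)\Delta/3\ge x+2\Delta/5$. Merging and lowering them gives an outcome that does not depend on $t$:

$$2N\delta_v+N\delta_{10v}+2\delta_x+\delta_y\Rightarrow3N\delta_v+3\delta_{x+2\Delta/5}. \tag{7}$$

The mass at $10v$ is cheap to restore. Let $f=200v/M^2\le N$. The measure $N\delta_v+f\delta_M$ has mean square at least $fM^2/(2N)=100v^2$. Merging and lowering give

$$N\delta_v+f\delta_M\Rightarrow N\delta_{10v}+f\delta_v.$$

Together with (7), this yields

$$3N\delta_v+f\delta_M+2\delta_x+\delta_y\Rightarrow3N\delta_v+f\delta_v+3\delta_{x+2\Delta/5}.$$

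Cancel $3N\delta_v$ and let $v\to0$, so that $f$ is negligible. We obtain $2\delta_x+\delta_y\leadsto3\delta_{x+2\Delta/5}$. Add $\frac35\delta_y$ to both sides and merge the right side at its mean, which is $(x+y)/2$. After scaling,

$$A\delta_x+\delta_y\leadsto(A+1)\delta_{(x+y)/2}\qquad\text{for all }x<y\le M \tag{8}$$

holds with $A=5/4$.

**Step 2: squaring the bias.** Suppose (8) holds for some $A$. Let $x=p_0<\dots<p_4=y$ be equally spaced. Three applications of (8) give

$$A^2\delta_{p_0}+2A\delta_{p_2}+\delta_{p_4}\leadsto(A+1)(A\delta_{p_1}+\delta_{p_3})\leadsto(A+1)^2\delta_{p_2}.$$

Cancelling $2A\delta_{p_2}$ gives (8) for $A^2$. So (8) holds for arbitrarily large $A$.

**Step 3: conclusion.** Take $y=M$ in (8), divide by $A$ and let $A\to\infty$. This gives $\delta_x\leadsto\delta_{(x+M)/2}$. By iteration and lowering, $\delta_x\leadsto\delta_z$ for all $x\le M$ and $z<M$.

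Let $\mu$ have maximum $M$, and write $\mu=\pi+e\delta_M$ with $e$ small. Then $\pi\leadsto(1-e)\delta_z$. So for some $v$,

$$W(\mu)\ge W\big((1-e)\delta_z+e\delta_v\big)\ge W(\delta_{(1-e)z}),$$

where the last step merges and lowers. Letting $e\to0$ and $z\to M$ gives $W(\mu)\ge W(\delta_M)$. Monotonicity gives the reverse inequality. ∎

### A.5 Proofs of Theorem 5 and Corollary 6

We show that the dynamics perform a damped majorization–minimization step on $J$. The recursion we obtain adapts the standard analysis of surrogate methods (Mairal, 2013).

**A surrogate.** Let $\gamma=\min_Ic>0$ and $w_k=\lambda_k/b_k$. Writing $r=R(\theta^{(t)})$, equation (1) becomes

$$w_k^+=(1-c(r_k))\,w_k+c(r_k)\cdot\frac1{c(r_k)}. \tag{9}$$

Hence every $w_k$ stays at most $\bar w=\max\{1/\gamma,\max_kw_k^{(0)}\}$.

The function $g=G\circ\psi^{-1}$ satisfies $g'(\psi(x))=1/c(x)$. On $\psi(I)$, its derivative is decreasing and $\Lambda$-Lipschitz for some $\Lambda>0$. Extend $g$ from $\psi(I)$ to a $C^1$ function on $\mathbb R$ with $g''=-\Lambda$ outside that interval. Define

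$$h(w)=\max_u\{g(u)-wu\},\qquad D(w,u)=wu+h(w)-g(u)\ge0.$$

The function $D$ is convex in $w$ and vanishes at $w=g'(u)$. By (9),

$$D(w_k^+,\psi(r_k))\le(1-\gamma)\,D(w_k,\psi(r_k)). \tag{10}$$

As a function of $u$, $D$ is nonnegative with a $\Lambda$-Lipschitz derivative. Therefore $|\partial_uD|^2\le2\Lambda D$, and

$$D(w,u')\le\Big(\sqrt{D(w,u)}+\sqrt{\Lambda/2}\,|u'-u|\Big)^2. \tag{11}$$

Regard $J$ as a function of the risk vector. It is convex because $G'=\psi'/c$ is nondecreasing. Define the surrogate

$$F(w,r)=\sum_k\beta_k\big(w_k\psi(r_k)+h(w_k)\big)=J(r)+\sum_k\beta_kD(w_k,\psi(r_k)).$$

It is nondecreasing in $r$. In each round, the learner minimizes $F(w,R(\theta))$ over $\theta$ up to an expected error of at most $\bar w\varepsilon$.

**The recursion.** Let $r^\circ$ be the risk vector of a minimizer of $J$, and put

$$d_t=\mathbb E\,F\big(w^{(t)},R(\theta^{(t)})\big)-J(r^\circ).$$

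This is at least $\mathbb EJ(\theta^{(t)})-\min J$.

Fix $0<s\le\gamma/2$ and let $r^s=(1-s)r+sr^\circ$. By convexity, some model has risks at most $r^s$. Also $|\psi(r_k^s)-\psi(r_k)|\le Bs$, where $B=\max_I\psi'$. Combine (10) and (11) with the inequality $(p+q)^2\le(1+\gamma/2)p^2+(1+2/\gamma)q^2$. This gives

$$D(w_k^+,\psi(r_k^s))\le(1-s)\,D(w_k,\psi(r_k))+As^2,\qquad A=\frac{3\Lambda B^2}{2\gamma}.$$

Since $J(r^s)\le(1-s)J(r)+sJ(r^\circ)$, we conclude that

$$d_{t+1}\le(1-s)d_t+As^2+\bar w\varepsilon. \tag{12}$$

If $\sqrt\varepsilon>\gamma/8$, the claimed bound holds because $G$ is bounded on $I$. Otherwise, let $x_t=(t+8/\gamma)^{-1}+\sqrt\varepsilon$ and take $s=2x_t\le\gamma/2$. Choose $C\ge4A+\bar w$ such that $d_0\le C\gamma/8\le Cx_0$. This is possible because $D$ is bounded on $[0,\bar w]\times\psi(I)$.

If $d_t\le Cx_t$, then (12) gives

$$d_{t+1}\le C(x_t-x_t^2)\le Cx_{t+1}.$$

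The bound follows by induction.

If $\varepsilon=0$ and the risks are strictly convex, then $J$ has a unique minimizer and $\theta^{(t)}$ converges to it. By (9), the populations converge too, and the limit is a fixed point by continuity. Every fixed point is a constant trajectory, so there is no other. ∎

**Proof of Corollary 6.** Take $\psi=x^m$. Convexity of $\nu$ makes $x/c(x)$ nondecreasing, so $\psi'/c$ is nondecreasing.

The objective (3) is convex in $\theta$. The vector

$$m\,\nabla\ell(\theta;Z_1)\prod_{i=2}^m\ell(\theta;Z_i)$$

is an unbiased subgradient of norm at most $mL$. With $N\ge1$ users, averaged projected stochastic gradient descent has expected error at most $mL\operatorname{diam}(\Theta)/\sqrt N$ (Nemirovski et al., 2009). With no users, any model has error at most $1$.

Given the past, $N$ is Poisson with mean at least $n$, so $\mathbb E(N+1)^{-1/2}\le n^{-1/2}$. Thus Theorem 5 applies with $\varepsilon=O(n^{-1/2})$.

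Write $G(x)=H(x^{m-1})$. Then $H'(x^{m-1})=\frac m{m-1}\,x/c(x)$, which is nondecreasing and at least $\min I$ for $x\in I$. By Jensen's inequality and $\min J\le G(R^*)$,

$$H\Big(\mathbb E\sum_k\beta_kR_k(\theta^{(t)})^{m-1}\Big)\le H\big((R^*)^{m-1}\big)+C\Big(\frac1{t+1}+\sqrt\varepsilon\Big).$$

The lower bound on $H'$ gives the first claim. Setting $\varepsilon=0$ and keeping one term of the sum gives the second. ∎

### A.6 Proof of Theorem 7

**Reduction to polynomials.** Suppose $\psi$ is as stated. If $\psi'$ vanished at a point of $(0,1)$, it would vanish on the interval to the left of that point, and $\psi$ would be constant. So $\psi'>0$, and $\psi\circ\varphi^{-1}$ is increasing and convex. Hence $\int\psi\,d\mu$ is an objective satisfying Theorem 1(b).

Conversely, let $W$ be a non-amplifying objective of order $m$. Consider all pairs $(\mu',\mu)$ such that some strictly positive shift of $\mu'$ is supported in $(0,1)$ and is $\preceq_\varphi\mu$. This set of pairs is convex. Each pair has $W(\mu')<W(\mu)$, by Theorem 1 and strict monotonicity. Therefore the vectors

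$$\Big(\int x^i\,d\mu-\int x^i\,d\mu'\Big)_{i=1}^m$$

form a nonempty convex set that does not contain $0$.

A separating hyperplane gives a nonconstant polynomial $\psi(x)=\sum_{i=1}^ma_ix^i$ with $\int\psi\,d\mu'\le\int\psi\,d\mu$ for all these pairs. Letting the shift tend to zero extends the inequality to all $\mu'\preceq_\varphi\mu$.

Point masses show that $\psi$ is nondecreasing. Comparing a two-point distribution with its $\varphi$-mean shows that $\psi\circ\varphi^{-1}$ is convex. So $\psi'/\varphi'$ is nonnegative and nondecreasing.

**The threshold.** Let $\varphi=e^{\kappa x}$, and set $P(y)=\psi'(y/\kappa)$ and $Q=P'-P$. The map $P\mapsto Q$ is a bijection on polynomials of degree at most $m-1$, and $P(0)=-\int_0^\infty Q(y)\exp(-y)\,dy$. A suitable $\psi$ therefore exists if and only if some nonzero $Q$ of degree at most $m-1$ satisfies

$$Q\ge0\text{ on }[0,\kappa],\qquad\int_0^\infty Q(y)\exp(-y)\,dy\le0. \tag{13}$$

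We decide this by the classical quadrature argument. Recall that $m=2j+e$. Let $y_1<\dots<y_j$ be the zeros of $L_j^{(e)}$, which are positive. Take these as nodes, together with $0$ when $e=1$. The resulting Gauss or Gauss–Radau rule for the weight $\exp(-y)$ has positive weights and is exact up to degree $2j-1+e=m-1$ (Szegő, 1975).

If $0<\kappa\le\xi_m=y_j$, take

$$Q(y)=y^e\,(y_j-y)\prod_{i<j}(y-y_i)^2.$$

This polynomial has degree $m-1$ and is nonnegative on $[0,\kappa]$. It vanishes at every node, so its integral is zero and (13) holds.

If $\kappa>\xi_m$, any $Q$ satisfying (13) is nonnegative at the nodes and has a nonpositive quadrature sum. It therefore vanishes at every node. Each $y_i$ is interior to $[0,\kappa]$, so it is at least a double zero. Then $Q$ has at least $2j+e=m$ zeros counted with multiplicity, which forces $Q=0$. ∎
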